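# Statistics of interacting quantum particles near a hard wall: the Weibull law and the exact cost of changing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spinless fermions or bosons in a large smooth box in $d\ge2$ dimensions, at fixed density, fixed temperature $T\ge0$ and positive pressure $p$. The pair potential is either zero, or of class $C^2$, of finite range and superstable, with arbitrary strength. Let $A$ be the area of the wall. We prove that the distance from the wall to the closest particle, in units of $A^{-1/3}$, has the limiting tail $e^{-ps^3/3}$. For free fermions in a ball this is the law of Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr. The law holds in every state whose free energy is within $o(A^{2/3})$ of the minimum, and this threshold cannot be improved. Changing the scaled density from $ps^2$ to $\varphi(s)^2$ costs at least $A^{2/3}\int_0^\infty(\varphi'-\sqrt p)^2ds$ to leading order, and we construct states that attain this lower bound.

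---

The outermost particles of a confined Fermi gas are one of the few strongly correlated systems whose extreme value statistics can be computed. In a harmonic trap in $d>1$, the farthest fermion follows a Gumbel law [1]. For a spherical hard box, Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [2] found a Weibull law of index 3 instead. Later work treated hard edges at finite temperature and in nonuniform potentials [3], hole probabilities [4], and rigorous universality for smooth traps [5]. All these results concern noninteracting particles and rest on determinantal formulae.

For interacting fluids, the contact theorem relates the *mean* density near a wall to the pressure [6], and mean quantum density profiles have been computed in expansions [7]. This does not determine the law of the closest particle, which involves correlations of all orders. How far beyond the free ground state does the Weibull law extend, and what does it take to change it?

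In this Letter we answer both questions for smooth short-range interactions of any strength. The law needs neither Fermi statistics nor a determinantal structure, and its only parameter is the pressure. We also obtain the exact free energy cost of changing the density on the scale of the closest particle. To our knowledge the first result is new for interacting gases, and the second is new even for free fermions.

*Model.* We set $\hbar^2/2m=k_B=1$. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary. The box is $\Lambda=L\Omega$, with $L\to\infty$ and $N/|\Lambda|\to\rho>0$. The Hamiltonian
$$H=-\sum_{i=1}^N\nabla_i^2+U,\qquad U=\sum_{i<j}v(x_i-x_j), \tag{1}$$
acts on antisymmetric or on symmetric wave functions that vanish at the wall. The potential $v\in C^2(\mathbb R^d)$ is real and even, and vanishes for $|x|\ge1$. We assume that either $v=0$ or $v$ is superstable. The latter means that for some $a,b>0$, every configuration of any number $n$ of points satisfies
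$$U\ge a\,\#\{(i,j):|x_i-x_j|\le2\}-bn, \tag{2}$$
where pairs are ordered and $i=j$ is allowed. This holds if $v\ge0$ and $v(0)>0$. It persists when a potential with nonnegative Fourier transform is added, so attractive parts are allowed.

A *state* is an $N$-particle density matrix $\Gamma$ of finite kinetic energy. At fixed $T\ge0$ its free energy is $\mathcal F(\Gamma)=\operatorname{Tr}H\Gamma-TS(\Gamma)$, where $S$ is the von Neumann entropy. We write $F(N,\Lambda)$ for the minimum, and
$$\Delta(\Gamma)=\mathcal F(\Gamma)-F(N,\Lambda)\ge0 \tag{3}$$
for the excess. Thus $\Delta=0$ for the Gibbs state, and for every ground state when $T=0$.

The limit $f(\rho)$ of $F/|\Lambda|$ exists and is differentiable (Section A). The pressure is $p=\rho f'(\rho)-f(\rho)$. We assume $p>0$, which is automatic if $T>0$, or for fermions with $v\ge0$.

Let $z_i$ be the distance from $x_i$ to the wall, and let $Ly_i$, with $y_i\in\partial\Omega$, be the nearest wall point. Let $\nu$ be the normalized surface measure on $\partial\Omega$, and put
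$$A=|\partial\Lambda|,\qquad \varepsilon=A^{-1/3},\qquad \Xi_L=\sum_i\delta_{(y_i,\,z_i/\varepsilon)} . \tag{4}$$

*The Weibull law.* Our first result is the following.

**Theorem 1.** *Under the assumptions above, let $\Gamma_L$ be any states with $\Delta(\Gamma_L)=o(A^{2/3})$. Then $\Xi_L$ converges in law to the Poisson process on $\partial\Omega\times[0,\infty)$ with intensity $ps^2\,d\nu(y)\,ds$. In particular,*
$$\operatorname{Prob}\big(\min_i z_i>sA^{-1/3}\big)\longrightarrow e^{-ps^3/3}. \tag{5}$$

We assume no decay of correlations and no uniqueness of the bulk phase. The theorem therefore applies whether or not the gas condenses or crystallizes.

To recover the result of [2], take free fermions at $T=0$ with unit Fermi momentum, let $\Omega$ be the unit ball, and set $L=k_F$. Then $p=2\rho/(d+2)$, and (5) reads
$$\operatorname{Prob}(r_{\max}\le w)\sim e^{-\alpha_d^3k_F^{d+2}(1-w)^3},\qquad \alpha_d^3=\frac{p|\partial\Omega|}{3}=\Big[3\cdot2^{d-1}\,\Gamma\big(\tfrac d2+2\big)\Gamma\big(\tfrac d2\big)\Big]^{-1},$$
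where $\Gamma(\cdot)$ is Euler's function. This is the constant obtained there from Bessel asymptotics. The restriction $d\ge2$ is needed, since in $d=1$ the law is a different one, given by a Fredholm determinant [2].

*The cost of changing the law.* For any state, let $\varepsilon^2\varphi_L(s)^2$, with $\varphi_L\ge0$, be the $\nu$-average of the particle density at distance $\varepsilon s$ from the wall. Up to a factor $1+o(1)$, $\varphi_L^2$ is the mean density of the points $z_i/\varepsilon$. For continuous $\varphi\ge0$ with $\varphi(0)=0$, define
$$\mathcal C(\varphi)=\int_0^\infty\big(\varphi'(s)-\sqrt p\,\big)^2ds, \tag{6}$$
with $\mathcal C=\infty$ if $\varphi$ is not locally absolutely continuous. Convergence of profiles will mean locally uniform convergence.

**Theorem 2.** *Under the same assumptions on $d,\Omega,v,\rho,T$ and $p$:*

*(a) (Lower bound.) Any states with $\varphi_L\to\varphi$ satisfy*
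$$\liminf_{L\to\infty} A^{-2/3}\Delta(\Gamma_L)\ge\mathcal C(\varphi). \tag{7}$$
*Moreover, if $\Delta(\Gamma_L)=O(A^{2/3})$, then $\varphi_L$ has a convergent subsequence.*

*(b) (Optimal states.) If $\mathcal C(\varphi)<\infty$, there are states with $\varphi_L\to\varphi$ and $A^{-2/3}\Delta(\Gamma_L)\to\mathcal C(\varphi)$, for which $\Xi_L$ converges to the Poisson process of intensity $\varphi(s)^2d\nu\,ds$. For these states,*
$$\operatorname{Prob}\big(\min_iz_i>sA^{-1/3}\big)\longrightarrow\exp\Big(-\int_0^s\varphi^2\Big). \tag{8}$$

For example, $\varphi(s)=\sqrt p\,s(1+\delta e^{-s})$ gives a limit that is not a Weibull law, at cost $\frac14p\delta^2A^{2/3}$. So the hypothesis of Theorem 1 cannot be weakened to $\Delta\le c_0A^{2/3}$ for any $c_0>0$. The threshold is far below the surface scale $A$, and in $d=3$ it is of order $N^{4/9}$.

*Method.* We compare a state with two competitors. In the first, a thin layer at the wall is stretched. This fixes the normal stress in the layer at the value $p$. In the second, some particles of the layer are removed. This gives an inequality for their kinetic energy.

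Together, these relations force the wave function to be nearly linear in each small $z_i$. Hence, given which particles lie in the layer, their distances are nearly independent, with density proportional to $z^2$. Finally, conditioning on the population of the layer costs little free energy, so it cannot change the mean population. The population is therefore concentrated, and the Poisson limit follows.

Several tools are borrowed. The stress relation is a many-body form of Rellich's identity [8] and of the contact theorem [6]. Regularity of the pressure by scaling is a classical idea [9, 10]. We also use the IMS formula [11], localization in Fock space [12], the Hoffmann-Ostenhof inequality [13] and Widman's hole-filling iteration [14]. Complete proofs are in the Supplementary Material.

In conclusion, the typical regime found in [2] extends to interacting fermions and bosons in the class (1)–(2) at positive pressure, and $A^{2/3}$ is the exact scale of excess free energy at which it can fail. We make no claim about the intermediate and large deviation regimes of [2] in the presence of interactions. Hard cores and long-range forces are also not covered.

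---

# Supplementary Material

Throughout, $L$ is large and limits are taken along an arbitrary sequence $L\to\infty$. Constants $C$ may depend on the model and on fixed test functions, but not on $L$ or on the state. Averages are written $\langle\cdot\rangle$.

We write the one-body density matrix as $\gamma=\sum_j|u_j\rangle\langle u_j|$ and regard $u=(u_j)$ as a sequence-valued function in $H^1_0(\Lambda)$. The density is then $|u|^2$, and the kinetic energy is $\mathcal K=\int|\nabla u|^2$. We set
$$W(r)=\#\{(i,j):|x_i-x_j|\le2,\ z_i\le r,\ z_j\le r\}.$$
Near the wall we use coordinates $x=Ly+z\,e(y)$, where $e$ is the inward unit normal. In these coordinates $dx=AJ\,d\nu\,dz$ with $J=1+O(z/L)$. A smooth function of $y$ has $m$-th derivatives $O(L^{-m})$ with respect to $x$.

## A) Comparison states

### A.1) Thermodynamic limit

We use the following theorem of Fisher and Ruelle [9]. *Let $T>0$, let $v$ be as above, and let $\Omega'$ be a smooth bounded connected domain. If $N/|L\Omega'|\to\rho'>0$, then $F(N,L\Omega')/|L\Omega'|\to f(\rho')$, where $f$ is finite, convex and independent of $\Omega'$.*

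The Dirichlet heat trace of a domain $D$ satisfies $\operatorname{Tr}e^{\beta\nabla^2}\le|D|(4\pi\beta)^{-d/2}$. The Gibbs variational principle for the ideal gas at fugacity $1/2$ therefore gives, for every $\beta>0$,
$$S(\Gamma)\le\beta\mathcal K+N\ln2+|D|(4\pi\beta)^{-d/2}.$$
Placing the particles in disjoint balls on a lattice shows that $F\le CN$. Choosing $\beta T\le1/2$ and using (2), we obtain
$$\mathcal K+\langle W(\infty)\rangle\le C(N+\Delta). \tag{9}$$
If $v=0$, the term $W$ is omitted and is never needed.

Taking $\beta=1$ shows that the Gibbs states have $S\le CN$ uniformly in $T\le1/2$. Hence $0\le F_{T=0}-F_T\le CTN$, and the quoted theorem extends to $T=0$.

### A.2) Moving the wall

A diffeomorphism $\Phi$ transports states unitarily, by $u\mapsto(u/\sqrt{\det D\Phi})\circ\Phi^{-1}$ on each particle. The entropy is unchanged, and the new kinetic energy is
$$\int\Big|(D\Phi)^{-\top}\Big(\nabla u-\tfrac12u\,\nabla\ln\det D\Phi\Big)\Big|^2dx. \tag{10}$$

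A *weight* is a smooth function $\omega>0$ on $\partial\Omega$ with $\int\omega\,d\nu=1$. Let $\Lambda_{t,\omega}$ be the box whose wall is $\{Ly+t\omega(y)e(y)\}$, and write $\Lambda_t=\Lambda_{t,1}$.

**Lemma 1.** *The function $f$ is differentiable. For $t=t_L=O(1)$ of either sign,*
$$F(N,\Lambda_{t,\omega})-F(N,\Lambda)=At\,(p+o(1)). \tag{11}$$

*Proof.* Extend $\omega e$ to a smooth compactly supported vector field $X$. For $|\tau|\le\tau_0$, with $\tau_0$ small, put
$$\Phi_\tau=\mathrm{id}+\tau X,\qquad E_L(\tau)=L^{-d}F(N,L\Phi_\tau\Omega).$$
Transport a minimizer at $\tau$ by the map $x\mapsto L\Phi_{\tau'}\Phi_\tau^{-1}(x/L)$. Only pairs initially within distance 2 can interact, and their separation vectors are affine in $\tau'$ with bounded slope. By (9) and (10), the second derivative of the transported energy in $\tau'$ is at most $CN$. Thus $E_L(\tau)-C\tau^2$ has a supporting line from above at every point, and so it is concave.

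The pointwise limit of $E_L$ is $Vf(\rho|\Omega|/V)$, where $V=V(\tau)=|\Phi_\tau\Omega|$ and $V'(0)=-|\partial\Omega|$. As a function of $V$, this limit is both convex and locally semiconcave. It is therefore differentiable, with derivative $-p$ at $V=|\Omega|$.

If concave functions converge to a function that is differentiable at $0$, their difference quotients between $0$ and $\tau_L\to0$ converge to its derivative. Taking $\tau_L=t/L$ gives (11). ∎

The convex function of $V$ in this proof is nonincreasing, by domain monotonicity. So $p=0$ would force $f(\rho')/\rho'$ to be constant for $\rho'\le\rho$. Placing each particle in its own large box shows that this ratio tends to $-\infty$ as $\rho'\to0$ when $T>0$. For fermions with $v\ge0$ at $T=0$, it is positive and tends to $0$. Hence $p>0$ in both cases.

### A.3) Splitting a state

Let $\theta$ be a symmetric Lipschitz function of the configuration, with values in $[0,\pi/2]$. Define probabilities $q_1,q_2$ and states $\Gamma_1,\Gamma_2$ by
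$$q_1\Gamma_1=\cos\theta\;\Gamma\cos\theta,\qquad q_2\Gamma_2=\sin\theta\;\Gamma\sin\theta .$$
The law of the positions in $\Gamma$ is the corresponding mixture. For any box and any particle number,
$$q_1\Delta(\Gamma_1)+q_2\Delta(\Gamma_2)\le\Delta(\Gamma)+\langle|\nabla\theta|^2\rangle+T\ln2. \tag{12}$$

The energy part of (12) is the IMS identity. For the entropy part, suppose more generally that $\sum_nK_n^*K_n=1$ and $q_n\Gamma_n=K_n\Gamma K_n^*$. Then $\Gamma$ is the sum of the operators $\Gamma^{1/2}K_n^*K_n\Gamma^{1/2}$, which have the same nonzero eigenvalues as $q_n\Gamma_n$. The standard upper bound for the entropy of a mixture gives
$$S(\Gamma)\le\sum_nq_nS(\Gamma_n)-\sum_nq_n\ln q_n. \tag{13}$$

### A.4) Adding and removing particles

*Adding a particle.* For $0\le t\le1$ and $0\le n<N$,
$$F(n+1,\Lambda_t)\le F(n,\Lambda_t)+C. \tag{14}$$

To see this, take a minimizer with $n$ particles and a small fixed $r<1/2$. By averaging, there is a point $x_0$ with $z(x_0)>2$ such that the mean number of particles is at most $1/2$ within distance $2r$ of $x_0$, and at most $C$ within distance 2.

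Let $\theta=0$ when the particle nearest to $x_0$ is at distance at least $2r$, and $\theta=\pi/2$ when it is at distance at most $r$, with linear interpolation. Then $|\nabla\theta|\le\pi/(2r)$ and $q_1\ge1/2$, so $\Delta(\Gamma_1)\le C$ by (12). In $\Gamma_1$ the ball of radius $r$ about $x_0$ is empty. Adding a particle in the Dirichlet ground state of this ball preserves the entropy and costs bounded energy. This proves (14).

*Removing particles.* Let $c:\Lambda\to[0,1]$ be Lipschitz. Delete the particles independently, each with probability $1-c(x_i)^2$. Let $n_c$ be the number deleted, and $U_c$ the interaction energy of the survivors.

**Lemma 2.** *Suppose $c=0$ on $\Lambda\setminus\Lambda_t$, where $0\le t\le1$. Then every state satisfies*
$$\int\big(|\nabla u|^2-|\nabla(cu)|^2\big)+\langle U-U_c\rangle+F(N,\Lambda_t)-F(N,\Lambda)\le\Big(1+\frac CN\Big)\Delta+C\big(1+\langle n_c\rangle\big)\ln L. \tag{15}$$

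We take $t=0$, which imposes no condition on $c$, everywhere except in Section D.

*Proof.* Put $\bar c=\sqrt{1-c^2}$, and let $\mathcal H_n$ be the $n$-particle space. The maps
$$K_n=\binom Nn^{1/2}\bar c^{\,\otimes n}\otimes c^{\otimes(N-n)}:\ \mathcal H_N\to\mathcal H_n\otimes\mathcal H_{N-n}$$
satisfy $\sum_nK_n^*K_n=1$. Write $K_n\Gamma K_n^*=q_n\Gamma_n$, and let $\Gamma_n'$ and $\Gamma_n''$ be the two marginals of $\Gamma_n$. Their one-body matrices, averaged with the weights $q_n$, are $\bar c\gamma\bar c$ and $c\gamma c$.

The state $\Gamma_n''$ has $N-n$ particles in $\Lambda_t$. The average energy of these states is $\int|\nabla(cu)|^2+\langle U_c\rangle$. By (14), their average free energy is at least $F(N,\Lambda_t)-C\langle n_c\rangle$. This proves (15) when $T=0$.

For $T>0$, (13) and subadditivity of the entropy give
$$S(\Gamma)-\sum_nq_nS(\Gamma''_n)\le\ln(N+1)+\sum_nq_nS(\Gamma'_n).$$
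Order the eigenvectors of $\bar c\gamma\bar c$ with nonzero eigenvalue by decreasing eigenvalue. On their closed span, let $h$ multiply the $j$-th one by the $j$-th Dirichlet eigenvalue of $\Lambda$. Each eigenvalue of $\bar c\gamma\bar c$ is at most the corresponding eigenvalue of $\gamma$, so $\operatorname{Tr}(h\,\bar c\gamma\bar c)\le\mathcal K$.

The state $\Gamma_n'$ is supported on the $n$-th tensor power of this span. The Gibbs principle there gives
$$\sum_nq_nS(\Gamma_n')\le\frac{\mathcal K}N+\langle n_c\rangle\ln\operatorname{Tr}e^{-h/N}\le\frac{\mathcal K}N+C\langle n_c\rangle\ln L .$$
Together with (9), this proves (15). ∎

## B) The layer near the wall

### B.1) Excluding large clusters

Put $M=A^{3/5}$. We call a state *sparse* if, almost surely, each particle with $z_i\le1$ has at most $4M$ particles within distance 2. If $v=0$, we call every state sparse.

**Lemma 3.** *If $v$ is superstable, every state satisfies*
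$$\int_{z<1}|\nabla u|^2+\frac a2\langle W(4)\rangle\le\Big(1+\frac CN\Big)\Delta+CA\ln^2L. \tag{16}$$
*For any admissible $v$, every state can be split as in A.3 so that $\Gamma_1$ is sparse and*
$$q_1\Delta(\Gamma_1)+q_2\Big(A+\int_{z<1}|\nabla u^{(2)}|^2\Big)\le\Big(1+\frac CN\Big)\big(\Delta(\Gamma)+C\big), \tag{17}$$
*where $u^{(2)}$ is the function $u$ of $\Gamma_2$.*

*Proof.* For $r\ge4$, take $c=\cos\theta(z)$, where $\theta$ decreases linearly from $\pi/2$ to $0$ on $[r,r+1]$ and is constant elsewhere. By the IMS identity,
$$|\nabla u|^2-|\nabla(cu)|^2\ge\mathbf 1_{z<1}|\nabla u|^2-C\mathbf 1_{z\le r+1}|u|^2 .$$
All particles with $z\le r$ are deleted. An interacting pair made of a deleted particle and a survivor is counted in $W(r+2)-W(r)$. Hence (2) gives
$$U-U_c\ge aW(r)-bn_c-\|v\|_\infty\big(W(r+2)-W(r)\big).$$

The layer $z\le r+2$ is covered by $CrA$ sets of diameter 2. By Cauchy–Schwarz, the number $n$ of particles in it obeys $n^2\le CrA\,W(r+2)$. So the terms of size $Cn\ln L$ in (15) are at most $\frac a2W(r+2)+C'rA\ln^2L$. With $a'=a+\|v\|_\infty$ and $\vartheta=1-a/(2a')$, we get
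$$\int_{z<1}|\nabla u|^2+a'\langle W(r)\rangle\le\vartheta a'\langle W(r+2)\rangle+\Big(1+\frac CN\Big)\Delta+CrA\ln^2L .$$
Take $r=4+2j$, multiply by $(1-\vartheta)\vartheta^j$ and sum over $j\ge0$. Since $W\le N^2$, the sum telescopes and gives (16).

For $v=0$, (17) holds with $q_2=0$. Otherwise consider
$$m=\max_{x\in\bar\Lambda,\ z(x)\le1}\Big(\sum_j(3-|x_j-x|)_+^2\Big)^{1/2},$$
which is a 1-Lipschitz function of the configuration. Let $\theta$ increase linearly from $0$ to $\pi/2$ as $m$ goes from $\sqrt M$ to $\sqrt M+1$. Then $\Gamma_1$ is sparse.

In $\Gamma_2$, some ball of radius 3 contains at least $M/9$ particles with $z\le4$. Thus $W(4)\ge M^2/C$, which is much larger than $A\ln^2L$. Applying (16) to $\Gamma_2$ and using (12) gives (17). ∎

### B.2) A bound that controls curvature errors

Define $B(r)=\int_{z<r}\big(|\nabla u|^2+|u|^2/z^2\big)$.

**Lemma 4.** *There is $\kappa>0$ such that $B(L^{-1/4})\le CAL^{1-\kappa}$ for every state with $\Delta\le A$.*

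*Proof.* Hardy's inequality along the normals gives $B(r)\le C\int_{z<r}|\nabla u|^2$ for $r\le1$. In particular $B(1)\le CN\le CAL$.

For $r\le1/\ln L$, apply (15) with $c$ rising linearly from $0$ to $1$ on $r\le z\le2r$. Here $\langle n_c\rangle\le4r^2B(2r)$, and $|\langle U-U_c\rangle|\le CA\ln^2L$ by (16). Therefore
$$B(r)\le C\big(B(2r)-B(r)\big)+\frac{C}{\ln L}B(2r)+CA\ln^2L .$$
It follows that $B(r)\le\vartheta'B(2r)+CA\ln^2L$ for a fixed $\vartheta'<1$. Iterating from $r=L^{-1/4}$ up to $1/\ln L$ proves the claim. ∎

### B.3) The profile near the wall

Fix a weight $\omega$ and a length $\ell=\ell_L$ with $\varepsilon\le\ell=O(\varepsilon\ln L)$. The *profile* of a state at scale $\ell$ is
$$\psi(s)=\ell^{-1}u\big(Ly+\ell s\,e(y)\big),$$
viewed for each $s$ as a sequence-valued function of $y$ in $L^2(\omega\,d\nu)$. It satisfies $\psi(0)=0$. For $\omega=1$ and $\ell=\varepsilon$, we have $\|\psi\|=\varphi_L$.

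We measure the deviation of $\psi$ from linearity by
$$D_R(\psi)=\int_0^Rs^2\big\|(\psi/s)'\big\|^2ds=\int_0^R\|\psi'\|^2ds-\frac{\|\psi(R)\|^2}R=\int_0^R\Big\|\psi'-\frac{\psi(R)}R\Big\|^2ds. \tag{18}$$
The first identity follows by integration by parts, and the second by expanding the square.

**Proposition 5.** *For sparse states with $\Delta=o(A\ell)$, we have $\|\psi(s)\|^2\to ps^2$ locally uniformly, and $D_R(\psi)\to0$ for every fixed $R$.*

Two facts will be used repeatedly. First, $M\ell^2$ tends to zero like a power of $L$. Second, put $s_*=\ln^2L$. Since $d\ge2$, the region $z\le(s_*+1)\ell$ lies inside $z<L^{-1/4}$. Lemma 4 then gives, for every fixed exponent $m$,
$$(\ln L)^m\,\frac\ell L\int_{z\le(s_*+1)\ell}\big(|\nabla u|^2+\ell^{-2}|u|^2\big)=o(A\ell). \tag{19}$$
In particular, $J$ may be replaced by 1 in the kinetic terms below.

*Stretching the layer.* Let $\xi$ be smooth on $[0,\infty)$ and vanish beyond $s_*+1$. Assume that its $C^2$ norm is bounded and that $1+\omega\xi'$ is bounded below by a positive constant. The map
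$$\Phi(x)=x+\ell\,\omega(y)\,\xi(z/\ell)\,e(y)$$
is a diffeomorphism from $\Lambda$ onto $\Lambda_{\ell\xi(0),\omega}$. It satisfies
$$D\Phi=1+\omega\xi'\,e\otimes e+O(\ell/L),\qquad\nabla\ln\det D\Phi=\frac{\omega\xi''}{\ell(1+\omega\xi')}\,e+O(1/L).$$
By (10) and (19), transport changes the kinetic energy by
$$\delta\mathcal K=\int\bigg[\frac{1}{(1+\omega\xi')^2}\Big|\partial_zu-\frac{\omega\xi''u}{2\ell(1+\omega\xi')}\Big|^2-|\partial_zu|^2\bigg]dx+o(A\ell). \tag{20}$$
Since $v$ is Lipschitz and the state is sparse, the interaction energy changes by
$$|\langle\delta U\rangle|\le CM\ell\Big\langle\sum_i|\xi(z_i/\ell)|\Big\rangle\le A\ell\cdot CM\ell^3\int|\xi|\,\|\psi\|^2ds. \tag{21}$$

Now take $\xi=\eta g$, with $\eta$ fixed, small and of either sign. Put $w=g'$, so that $g(0)=-\int w$, and define the stress
$$\sigma(w)=\int_0^\infty\big(2w\|\psi'\|^2+w'\operatorname{Re}(\psi,\psi')\big)ds .$$
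The free energy of the transported state is at least the minimum in the new box, which is given by (11). Expanding (20) in $\eta$ and dividing by $A\ell$, we obtain
$$\eta\Big(\sigma(w)-p\int w\Big)\le C\eta^2\int\big(w^2\|\psi'\|^2+w'^2\|\psi\|^2\big)+CM\ell^3\int|g|\,\|\psi\|^2+o(1). \tag{22}$$

*A priori bound.* Choose $g=-e^{-s}$ on $[0,s_*]$, cut off smoothly on $[s_*,s_*+1]$. By (9), the last interval contributes at most $e^{-s_*}$ times a power of $L$, which is $o(1)$.

Put $G=e^{-s/2}\psi$ and $I=\int_0^{s_*}\|G'\|^2$, so that $\|G(s)\|^2\le sI$. A direct computation gives
$$\int_0^{s_*}e^{-s}\big(2\|\psi'\|^2-\operatorname{Re}(\psi,\psi')\big)ds=2I+\tfrac12\|G(s_*)\|^2\ge2I .$$
On $[0,s_*]$, the two integrals on the right of (22) are at most $CI$ and $s_*^2I$. For $\eta>0$ we thus have
$$\eta(2I-p)\le C\eta^2I+o(1)(1+I).$$
Taking $\eta$ small gives $\limsup I\le p$, and hence $\limsup\int_0^1\|\psi'\|^2\le7p$.

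For fixed $R\ge1$, the same argument applies at scale $R\ell$, where the profile is $\psi(Rs)/R$. Therefore
$$\limsup_{L\to\infty}\int_0^R\|\psi'\|^2\le7pR. \tag{23}$$
For a fixed $w\in C_c^\infty([0,\infty))$, all the integrals in (22) are now bounded. Letting $L\to\infty$, and then $\eta\to0$ from both sides, gives
$$\sigma(w)\to p\int_0^\infty w. \tag{24}$$

*Thinning the layer.* For such a $w$ with $w\ge0$, apply (15) with $c^2=1-\eta\,\omega(y)\,w(z/\ell)$ and small $\eta>0$. We have
$$|\nabla u|^2-|\nabla(cu)|^2=(1-c^2)|\nabla u|^2-\nabla(c^2)\cdot\operatorname{Re}(\bar u\nabla u)-|\nabla c|^2|u|^2 .$$
The tangential part of the first term is nonnegative. The tangential part of the second is negligible by (19). By (23), the third term integrates to $O(\eta^2A\ell)$.

Moreover $\langle n_c\rangle=O(A\ell^3)$ and $|U-U_c|\le CMn_c$, so all the other terms in (15) are $o(A\ell)$. Dividing by $\eta A\ell$, and letting $L\to\infty$ and then $\eta\to0$, we find
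$$\limsup_{L\to\infty}\int_0^\infty\big(w\|\psi'\|^2+w'\operatorname{Re}(\psi,\psi')\big)ds\le0. \tag{25}$$

*Identification of the limit.* By (23), every subsequence has a further subsequence along which $\|\psi\|^2\to r$ locally uniformly and $\|\psi'\|^2ds\to\tau$ vaguely on $[0,\infty)$. Extend $r$ and $\tau$ by zero to $s<0$. Since $2\operatorname{Re}(\psi,\psi')=(\|\psi\|^2)'$, relations (24) and (25) become
$$2\tau-\tfrac12r''=p\,\mathbf 1_{s>0},\qquad\tau-\tfrac12r''\le0$$
in the sense of distributions on $\mathbb R$. Hence $\mu=\tau-p\mathbf 1_{s>0}$ is a nonnegative measure, and
$$r(s)=ps^2+4\Psi(s)\quad(s\ge0),\qquad \Psi(s)=\int(s-t)_+\,d\mu(t).$$

Cauchy–Schwarz gives $r(s)\le s\,\tau([0,s])$, that is, $4\Psi\le s\Psi'$ almost everywhere. So $\Psi(s)/s^4$ is nonnegative and nondecreasing. But (23) gives $\Psi(s)=O(s^2)$ as $s\to\infty$. Therefore $\Psi=0$, which means $r=ps^2$ and $\tau=p\,ds$. In view of (18), this proves Proposition 5. ∎

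## C) Poisson statistics: proof of Theorem 1

Note that $A\varepsilon=\varepsilon^{-2}=A^{2/3}$. In the splitting (17), $q_2\to0$ and $\Delta(\Gamma_1)=o(A\varepsilon)$. We may therefore assume that $\Gamma$ is sparse.

Apply Proposition 5 at scale $\varepsilon$ with $\omega=1$. We can choose $R=R_L\to\infty$ so slowly that $R\le\ln L$ and $R^2D_R(\psi)\to0$. Set $\ell=R\varepsilon$. Then $A\ell^3=R^3$, and
$$\delta_L:=\ell^2\int_{z<\ell}z^2\,|\partial_z(u/z)|^2dx\to0. \tag{26}$$
Let $n$ be the number of particles with $z_i<\ell$. Proposition 5 at scale $\ell$ gives $\langle n\rangle=O(R^3)$.

### C.1) Conditional independence

Let $\Theta^2$ be the joint density of the positions, with $\Theta\ge0$. The function $\Theta$ is the norm of the sequence formed by the eigenfunctions of $\Gamma$, each multiplied by the square root of its eigenvalue. Taking a norm does not increase the size of a derivative, so
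$$\ell^2\sum_i\int_{z_i<\ell}z_i^2\,|\partial_{z_i}(\Theta/z_i)|^2\le\delta_L. \tag{27}$$

Fix the set $\mathcal I=\{i:z_i<\ell\}$, the points $y_i$ for $i\in\mathcal I$, and all the other positions. Let $\pi_i$ be the probability measure on $[0,\ell]$ proportional to $z^2J(y_i,z)\,dz$, and let $\pi=\bigotimes_{i\in\mathcal I}\pi_i$. The conditional law of $(z_i)_{i\in\mathcal I}$ is proportional to $h^2d\pi$, where $h=\Theta/\prod_{i\in\mathcal I}z_i$.

Each $\pi_i$ satisfies a Poincaré inequality with constant $C\ell^2$. Indeed, up to the bounded factor $J$, this is the Poincaré inequality for radial functions on a three-dimensional ball. The constant is preserved under products, so
$$\operatorname{Var}_\pi h\le C\ell^2\sum_{i\in\mathcal I}\int|\partial_{z_i}h|^2d\pi .$$
By Cauchy–Schwarz, we also have
$$\int\Big|h^2-\int h^2d\pi\Big|\,d\pi\le3\,(\operatorname{Var}_\pi h)^{1/2}\Big(\int h^2d\pi\Big)^{1/2}.$$

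Integrate over the fixed variables, sum over $\mathcal I$, and use Cauchy–Schwarz and (27). It follows that *resampling $(z_i)_{i\in\mathcal I}$ from $\pi$ changes the law of the positions by at most $C\sqrt{\delta_L}$ in total variation.*

### C.2) Concentration

For a weight $\omega$, define
$$Y=R^{-3}\sum_i\omega(y_i)\,(1-z_i/\ell)_+ .$$
By Proposition 5, *every* sequence of sparse states with $\Delta=o(A\ell)$ satisfies
$$\langle Y\rangle\to p\int_0^1(1-s)s^2ds=\frac p{12}. \tag{28}$$

Suppose that $\operatorname{Prob}(Y>p/12+2\delta)\ge\delta$ along a subsequence, for some $\delta>0$. Split $\Gamma$ with an angle $\theta$ that increases linearly from $0$ to $\pi/2$ as $Y$ goes from $p/12+\delta$ to $p/12+2\delta$. Then $q_2\ge\delta$, and
$$\langle|\nabla\theta|^2\rangle\le C\delta^{-2}R^{-6}\ell^{-2}\langle n\rangle=o(A\ell).$$
The state $\Gamma_2$ is sparse, and $\Delta(\Gamma_2)=o(A\ell)$ by (12). But $Y\ge p/12+\delta$ almost surely in $\Gamma_2$, which contradicts (28). Downward deviations are excluded in the same way. Hence $Y\to p/12$ in probability.

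### C.3) The limit

We now use the resampled law, under which $Y$ still converges in probability. Given the variables fixed in C.1, $Y$ has mean $(\frac14+o(1))R^{-3}\sum_{i\in\mathcal I}\omega(y_i)$ and variance at most $CR^{-6}n$. Therefore
$$R^{-3}\sum_{i\in\mathcal I}\omega(y_i)\to\frac p3\quad\text{in probability}.$$
The weights include the constant 1 and span a dense subspace of $C(\partial\Omega)$. So $R^{-3}\sum_{i\in\mathcal I}\delta_{y_i}\to\frac p3\nu$ weakly, in probability.

Let $g\ge0$ be continuous and compactly supported on $\partial\Omega\times[0,\infty)$. The conditional expectation of $e^{-\Xi_L(g)}$ is
$$\prod_{i\in\mathcal I}\Big(1-\frac{3+o(1)}{R^3}\int_0^\infty\big(1-e^{-g(y_i,s)}\big)s^2ds\Big).$$
This converges in probability to $\exp\big(-p\iint(1-e^{-g})s^2\,ds\,d\nu\big)$. By bounded convergence, the Laplace functional of $\Xi_L$ converges to that of the stated Poisson process. ∎

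## D) The cost of a profile: proof of Theorem 2

In this section $\omega=1$, and $\psi$ is the profile at scale $\varepsilon$.

### D.1) Lower bound

If the lower limit in (7) is infinite, (7) is trivial. So, for both claims in (a), we may pass to a subsequence along which $\varepsilon^2\Delta\to E<\infty$.

*Sparse states.* If $R_L\to\infty$ and $R_L\le\ln L$, then $\Delta=o(AR_L\varepsilon)$. Proposition 5 at scale $R_L\varepsilon$ gives
$$\|\psi(R_L)\|^2/R_L^2\to p. \tag{29}$$

Fix $k>0$, and put $R=\ln L$ and $\lambda=R/(R-k)$. We empty the layer $z\le k\varepsilon$ by applying (15) with $t=k\varepsilon$ and the following function of $s=z/\varepsilon$:
$$c=0\ \ (s\le k),\qquad c=\lambda\,(1-k/s)\ \ (k\le s\le R),\qquad c=1\ \ (s\ge R).$$
Write $\psi=s\chi$. Integration by parts gives
$$\int_0^R\|\psi'\|^2=\int_0^Rs^2\|\chi'\|^2+R\|\chi(R)\|^2,$$
$$\int_0^R\|(c\psi)'\|^2=\lambda^2\int_k^R(s-k)^2\|\chi'\|^2+\lambda R\|\chi(R)\|^2 .$$
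Since $\lambda(s-k)\le s$ on $[k,R]$, the first quantity exceeds the second by at least
$$D_k(\psi)-\lambda k\|\chi(R)\|^2=D_k(\psi)-pk+o(1),$$
where we used (29).

We now collect the terms of (15), in units of $\varepsilon^{-2}$.

- The tangential kinetic term is nonnegative, and the Jacobian error is negligible by Lemma 4.
- By (11), $F(N,\Lambda_t)-F(N,\Lambda)$ contributes $pk+o(1)$.
- Proposition 5 at scale $R\varepsilon$ gives $\langle n_c\rangle=O(R^3)$. The interaction and logarithmic terms are therefore $O(\varepsilon^2M\ln^3L)=o(1)$.

The two terms $pk$ cancel, and we are left with
$$D_k(\psi)\le\varepsilon^2\Delta+o(1). \tag{30}$$

*General states.* Use the splitting (17), in which $q_2\to0$ and $\Delta(\Gamma_1)=O(A^{2/3})$. Let $\psi_1,\psi_2$ be the two profiles. Then $\varphi_L$ is the norm of the pair $(\sqrt{q_1}\psi_1,\sqrt{q_2}\psi_2)$. By (18), (30) and (17),
$$D_k(\varphi_L)\le q_1D_k(\psi_1)+q_2\int_0^k\|\psi_2'\|^2\le E+o(1). \tag{31}$$

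By (17) and Cauchy–Schwarz, $q_2\|\psi_2(s)\|^2\le Cs$ for $s\le1/\varepsilon$. So (29) also holds for $\varphi_L$. Since $R_L$ may diverge arbitrarily slowly, along any subsequence, this means that
$$\lim_{k\to\infty}\limsup_{L\to\infty}\big|\varphi_L(k)/k-\sqrt p\,\big|=0. \tag{32}$$

By (18), (31) and (32), $\varphi_L$ is bounded in $H^1(0,k)$ for each $k$. This gives a convergent subsequence. By lower semicontinuity and (32), any limit $\varphi$ satisfies $D_\infty(\varphi)\le E$ and $\varphi(s)/s\to\sqrt p$ as $s\to\infty$.

Finally, put $\zeta=\varphi-\sqrt p\,s$. Cauchy–Schwarz gives
$$\frac{\zeta(k)^2}k=k\Big(\int_k^\infty(\zeta/s)'\,ds\Big)^2\le\int_k^\infty s^2\,|(\zeta/s)'|^2ds .$$
Hence, by (18),
$$\int_0^k\zeta'^2=D_k(\zeta)+\frac{\zeta(k)^2}{k}\le D_\infty(\zeta)=D_\infty(\varphi)\le E.$$
Letting $k\to\infty$ proves (7). ∎

### D.2) Optimal states

*Special profiles.* Suppose first that $\varphi$ is smooth, is positive for $s>0$, and equals $\sqrt p\,s$ both near $0$ and for $s\ge k$. Suppose also that $\int_0^k(\varphi^2-ps^2)\,ds=0$. Define $j(s)$ by
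$$\int_0^{j(s)}\varphi^2=\frac{ps^3}3 .$$
Then $j$ is a smooth diffeomorphism of $[0,\infty)$, equal to the identity near $0$ and beyond $k$.

Take the sparse part of a minimizer of $\mathcal F$. It has $\Delta=O(1)$ by (17). Transport it as in B.3, with $\ell=\varepsilon$ and $\xi(s)=j(s)-s$. The box is unchanged, and each scaled distance $s$ is moved to $j(s)$. By Theorem 1, the new point process converges to the Poisson process of intensity $\varphi^2d\nu\,ds$.

Up to a factor $1+o(1)$, the new profile is the function $\tilde\psi$ defined by $\tilde\psi(j(s))=\psi(s)/\sqrt{j'(s)}$. By Proposition 5 and (18),
$$\psi(s)-s\,\psi(k)/k\to0\ \text{ in }H^1(0,k),\qquad\|\psi(k)/k\|^2\to p .$$
Since $\varphi(j(s))^2j'(s)=ps^2$, it follows that $\tilde\psi-\varphi\,\psi(k)/(k\sqrt p)\to0$ in $H^1(0,k)$. In particular $\varphi_L\to\varphi$. By (20) and (21), the new state has
$$\varepsilon^2\Delta=\int_0^k\big(\|\tilde\psi'\|^2-\|\psi'\|^2\big)+o(1)\longrightarrow\int_0^k(\varphi'^2-p)=\mathcal C(\varphi).$$
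The last equality uses $\varphi(k)=\sqrt p\,k$.

*General profiles.* Let $\mathcal C(\varphi)<\infty$ and $\zeta=\varphi-\sqrt p\,s$. We approximate $\zeta$ in the norm $\|\zeta'\|_{L^2}$, which controls both $\mathcal C$ and locally uniform convergence.

Multiply $\zeta$ by a constant slightly less than 1. Next, cut it off near $0$ and near $\infty$; the error tends to zero by Hardy's inequality. Then mollify. This produces $\zeta\in C_c^\infty(0,\infty)$ with $\sqrt p\,s+\zeta>0$ for $s>0$.

To impose the integral condition, add $\beta R^{-2}\zeta_0(s/R)$, where $\zeta_0\ge0$ is a fixed nonzero smooth bump supported in $(1,2)$ and $R$ is large. This changes $\int(\varphi^2-ps^2)\,ds$ by
$$2\sqrt p\,\beta\int s\,\zeta_0(s)\,ds+O(\beta^2R^{-3}).$$
A value of $\beta$ that stays bounded as $R\to\infty$ therefore makes the integral vanish, while the norm of the added term tends to zero.

So every profile of finite cost is a limit of special profiles. A diagonal choice of the states constructed above proves (b). ∎
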